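\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\viol}{viol}
\newcommand{\vt}{v^{\mathrm{tight}}}

\title{Limits on the Strength of Flow Refueling Location Problem Formulations on Highways and Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Flow Refueling Location Problem (FRLP) asks where to open stations so that vehicles with limited range can complete their trips. Sugishita, Carvalho and Atallah ranked its known formulations by their linear programming (LP) bounds. It has remained unclear how close any formulation can come to the integer optimum on road-like networks.

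In this work, we study two classes of instances. The first is a single highway with existing and candidate stations on dead-end side roads, for any fixed rational deviation tolerance $\alpha>1$. The second consists of planar networks in which every node is a candidate and drivers accept exactly the shortest paths. For each class, with symmetric or cyclic routing, we prove three results, where $n$ is the number of nodes. Unless $\mathrm{FPT}=\mathrm{W}[1]$, neither the minimum number of stations nor the maximum served demand can be approximated within $n^{o(1)}$ in polynomial time. Unconditionally, no polynomial-size formulation for serving all demands that is independent of the station costs has integrality gap $n^{o(1)}$. Finally, the tightest demand-by-demand relaxation can have gap $|Q|/(2\log_2^2|Q|)$ with $|Q|$ demands. The inapproximability extends to length-bounded Steiner forest in planar graphs. The proofs encode point--line incidences as road networks and use the joints theorem.
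\end{abstract}

\section{Introduction}

Kuby and Lim~\cite{KL} introduced the Flow Refueling Location Problem (FRLP) to plan stations for vehicles with limited range. A demand is served if its drivers can repeat their round trip without running out of energy. In the deviation FRLP of Kim and Kuby~\cite{KK}, drivers accept any route that is at most $\alpha$ times as long as a shortest one. One either maximizes the served demand under a budget or serves all demands with as few stations as possible.

Work on exact methods has centered on finding better formulations. Capar et al.~\cite{Capar} described a fixed route by covering constraints, and Y{\i}ld{\i}z et al.~\cite{Yildiz} applied this description to each acceptable route. Arslan et al.~\cite{Arslan} and G\"opfert and Bock~\cite{GB} aggregated the constraints over the routes of a demand. Sugishita, Carvalho and Atallah~\cite{SCA}, whose work is our starting point, proved that aggregation can improve the linear programming (LP) bound by an arbitrary factor. They also identified the tightest relaxation that treats each demand separately, and they introduced the cyclic FRLP, in which the outbound and return paths may differ. These results compare relaxations with each other. We ask whether any tractable relaxation is always close to the integer optimum.

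With one simple route per demand, minimizing the number of stations is a hitting set problem of polynomial size (see also~\cite{FNS}). Its integrality gap and approximation ratio are then $O(\log n)$ on $n$ nodes. With a choice of routes, the FRLP resembles network design under distance bounds, which is very hard to approximate in general graphs~\cite{DK,EP}. Those reductions produce graphs that are far from planar, however, and planarity often helps. Planar Steiner forest has an approximation scheme~\cite{BHM}, and its directed version has a polylogarithmic approximation~\cite{CJ}. One might therefore expect strong FRLP formulations on planar networks, or at least on a single highway.

We show that this expectation fails in the worst case. We consider \emph{highway instances}, with any fixed rational $\alpha>1$ and with existing and candidate stations on side roads only. We also consider \emph{planar instances}, with $\alpha=1$ and every node a candidate. Length limits are enforced exactly. For each class, and for both the original and the cyclic FRLP, we prove the following.
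\begin{enumerate}
\item The tightest relaxation of~\cite{SCA} can have integrality gap $|Q|/(2\log_2^2|Q|)$ with $|Q|$ demands (Theorem~\ref{thm:tight}). For minimizing stations, its gap is never more than $|Q|$.
\item For small fixed $\delta>0$, a cost-independent formulation for serving all demands needs $n^{\Omega(1/\delta)}$ inequalities to reach gap $n^\delta$ (Theorem~\ref{thm:lp}). This needs no complexity assumption.
\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, neither objective has a polynomial-time $n^{o(1)}$-approximation (Theorem~\ref{thm:hard}). In particular, constant and polylogarithmic ratios are excluded.
\end{enumerate}
The last result also holds for length-bounded Steiner forest in undirected planar graphs (Corollary~\ref{cor:steiner}). We know of no earlier superpolylogarithmic hardness for either problem on planar networks. Table~\ref{tab:summary} summarizes the situation.

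\begin{table}[t]
\centering
\caption{Polynomial-time guarantees for minimizing the number of stations. The lower bounds assume $\mathrm{FPT}\ne\mathrm{W}[1]$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Acceptable routes & Network & Candidates & Ratio\\
\midrule
One simple path & arbitrary & arbitrary & $O(\log n)$\\
All shortest paths & planar & all nodes & not $n^{o(1)}$ (this paper)\\
Tolerance $\alpha>1$ & one highway & some side roads & not $n^{o(1)}$ (this paper)\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from elsewhere. Encoding a clique as a linear function whose slopes are tested is an idea of Lin~\cite{Lin}, developed by Karthik and Khot~\cite{KaKh}. Those reductions work over finite fields. We work over the integers, so that the tests can be drawn in the plane, and we obtain soundness from the joints theorem of Guth and Katz~\cite{GK}. Our drawing is a wiring diagram~\cite{Goodman}, and its weights are a discrete version of the Crofton--Busemann construction of metrics with prescribed shortest paths (see~\cite{Alexander}). The bound on formulation size follows the lifting approach of~\cite{CLRS,KMR} and uses the junta theorem of~\cite{GLMWZ}.

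Section~\ref{sec:formulations} defines the problem and its relaxations. Section~\ref{sec:networks} turns point--line configurations into road networks. Section~\ref{sec:strength} bounds the strength of formulations, Section~\ref{sec:approx} treats approximation algorithms, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Formulations of the FRLP}\label{sec:formulations}

Let $G=(N,A)$ be an undirected graph with positive edge lengths, and let $n=|N|$. We are given a travel range $d$, a tolerance $\alpha\ge1$ and a set $Q$ of demands. Each demand $q$ has an origin and a destination at distance $\dist_q$. All our demands have volume $1$. We write $[F]=\{1,\dots,F\}$.

A node either has an \emph{existing} station, is \emph{unavailable}, or is a \emph{candidate}. In the model of~\cite{SCA}, this amounts to fixing some location variables. A \emph{placement} is a set $X$ of candidates at which new stations are opened.

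A \emph{round trip} of $q$ is a walk from its origin to its destination followed by a walk back. Walks may repeat nodes, so a driver can enter a dead-end road to recharge. A round trip is \emph{admissible} if its length is at most $2\alpha\dist_q$, and \emph{symmetric} if the second walk reverses the first. It is \emph{traversable} if it visits a station and, when it is repeated, consecutive station visits are at most $d$ apart. In the \emph{cyclic FRLP}, $q$ is served if it has an admissible traversable round trip. In the \emph{original FRLP}, this round trip must also be symmetric.

We consider two objectives: minimizing $|X|$ while serving all demands, and maximizing the number of served demands subject to $|X|\le p$. We use two classes of instances.
\begin{itemize}
\item \emph{Highway instances.} The tolerance is an arbitrary fixed rational $\alpha>1$. The graph is a tree formed by a path, the highway, and by side roads of one or two edges attached at distinct highway nodes. Highway nodes are unavailable. Every other node is a candidate or has an existing station.
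\item \emph{Planar instances.} The graph is planar, $\alpha=1$, and every node is a candidate.
\end{itemize}
Every statement below about the FRLP holds for each class separately, and for both the original and the cyclic FRLP. Constants may depend on $\alpha$.

Let $x$ assign a value in $[0,1]$ to each candidate. The tightest concave extension of the indicator that $q$ is served is
\[
\vt_q(x)=\max\bigl\{\Pr[X\text{ serves }q] : X\text{ is random with }\Pr[j\in X]=x_j\text{ for all }j\bigr\}.
\]
This formula is proved in~\cite[Section~3]{SCA}, where it is also shown that the value functions of the aggregated and disaggregated formulations are at least $\vt_q$. The \emph{tight relaxation} minimizes $\sum_jx_j$ subject to $\vt_q(x)=1$ for all $q$, or maximizes $\sum_q\vt_q(x)$ subject to $\sum_jx_j\le p$.

More generally, a \emph{formulation of size $r$} for an instance is a linear system with $r$ inequalities and any number of equations and auxiliary variables. Its projection onto $x$ must contain the incidence vector of every placement that serves all demands. It has \emph{gap at most $g$} if, for all nonnegative station costs, its LP minimum is at least $1/g$ times the cost of a cheapest such placement. The system may depend arbitrarily on the network and the demands, but not on the costs.

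\section{Road Networks from Point--Line Configurations}\label{sec:networks}

A \emph{configuration} consists of a finite set $P\subset\mathbb Z^{1+k}$ of points $a=(a_0,\dots,a_k)$, an integer linear form $s$, and a finite set $L$ of lines with rational directions. Each line meets $P$, and $s$ is not constant on it. We normalize the direction $v(\ell)$ of a line $\ell$ by $s(v(\ell))=1$. Two lines belong to the same \emph{class} if their directions agree in coordinates $1,\dots,k$. Let $m\ge2$ be the number of classes.

The nonempty level sets of $s$ on $P$ are called \emph{groups}. A set $S\subseteq L$ \emph{covers} a group if some point of the group lies on at least $m$ lines of $S$. It \emph{fully covers} the group if some point of the group lies on a line of $S$ from every class. Let $\cov(S)$ be the number of groups covered by $S$.

\begin{proposition}\label{prop:real}
Given a configuration, one can construct in polynomial time an FRLP instance whose demands are the groups and whose candidates include $L$. Its lengths and range are integers, and they and $n$ are polynomially bounded in $|P|+|L|$. For every placement $X$:
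\begin{enumerate}
\item every group fully covered by $X\cap L$ is served;
\item at most $\cov(X\cap L)+2|X\setminus L|$ demands are served.
\end{enumerate}
\end{proposition}

We first build a layered graph, and then use it to prove the proposition for each class.

\subsection{A Layered Graph}

Consider a graph with vertex layers $V_0,\dots,V_{T+1}$ and edges only between consecutive layers. The vertices of each layer have \emph{heights} $\hgt(v)=1,2,\dots$. A \emph{forward path} visits one vertex of each layer, in order. Put $W=2|P|$.

\begin{lemma}\label{lem:layer}
One can construct in polynomial time such a graph $\Gamma$, with integer edge weights $|\omega(e)|\le W$ and with $\alpha\le T\le|P|^2+|L|+\lceil\alpha\rceil$, that has the following properties.
\begin{enumerate}
\item $\Gamma$ is an edge-disjoint union of forward paths, called \emph{lanes}, one for each point of $P$. The lanes of group $q$ run from a vertex $o_q\in V_0$ to a vertex $t_q\in V_{T+1}$.
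\item The edges between two consecutive layers can be listed so that the heights at both ends are nondecreasing. In particular, $\Gamma$ is planar.
\item The lines of $L$ are identified with distinct vertices, called \emph{sites}. Site $\ell$ lies exactly on the lanes of the points of $\ell\cap P$. Every other vertex lies on lanes of at most two groups. The layers $V_1,\dots,V_T$ split into $m$ intervals, called \emph{zones}, each containing exactly the sites of one class.
\item A forward path from $o_q$ to $t_q$ has weight $0$ if it is a lane of $q$, and weight at least $1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the nonzero vectors among
\[
a-a',\qquad v(\ell)-v(\ell'),\qquad a-a'-s(a-a')v(\ell)\qquad(a,a'\in P,\ \ell,\ell'\in L).
\]
Let $\beta(a)=\sum_{i=0}^ka_iB^i$. Choose the integer $B$ so large that, on each of these vectors, $\beta$ has the sign of the last nonzero coordinate. Polynomially many bits suffice.

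In the $(\xi,y)$-plane, draw the lane of $a$ as the straight line $y=s(a)\xi-\beta(a)$. Distinct points give distinct lanes, and two lanes are parallel exactly when they belong to the same group. For $\ell\in L$, choose $a'\in\ell\cap P$ and mark the point of the lane of $a'$ with abscissa $\beta(v(\ell))$. The lane of $a$ passes through this mark if and only if
\[
\beta\bigl(a-a'-s(a-a')v(\ell)\bigr)=0,
\]
that is, if and only if $a\in\ell$. Lines with different directions have marks with different abscissas, and distinct parallel lines have marks on different lanes. Thus the marks are distinct. Since $\beta$ orders the directions lexicographically with coordinate $0$ least significant, the marks of each class are consecutive from left to right.

Sweep from left to right through all marks and crossing points, breaking ties arbitrarily. At each of them, the vertical order of the lanes changes by the reversal of a consecutive block. Replace each reversal at an unmarked point by adjacent swaps that exchange every pair of the block once. Finally, append $\lceil\alpha\rceil$ steps whose block is a single lane. We obtain $T$ steps, and each block either belongs to a mark or has at most two lanes. Two lanes share a block at most once. If they do, their slopes differ and the lane of larger slope moves from below to above.

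For $\tau\in[T]$, layer $V_\tau$ has one vertex for the block of step $\tau$ and one for each other lane, numbered from bottom to top. The block of the mark of $\ell$ is site $\ell$. The lanes of a group $q$ are consecutive before the first step and after the last step, and we merge them there into $o_q$ and $t_q$. Each lane contributes an edge between its vertices in consecutive layers. This gives (i)--(iii).

For a lane $\lambda$ and a vertex $v\in V_1\cup\dots\cup V_T$, let $\chi_\lambda(v)$ be $-1$, $0$ or $1$ according as $v$ is below, on or above $\lambda$. Let $s_\lambda$ be the slope of $\lambda$, and let $s_q$ be the common slope of the lanes of $q$. Define
\[
\Phi_q(v)=\sum_\lambda\sgn(s_q-s_\lambda)\chi_\lambda(v).
\]
Give the edges at the terminals the weights $\omega(o_qv)=\Phi_q(v)$ and $\omega(vt_q)=-\Phi_q(v)$. For every other edge $e=uv$, with $u$ in the earlier layer, put
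\[
\partial_\lambda(e)=\chi_\lambda(v)-\chi_\lambda(u),\qquad \omega(e)=\sum_\lambda|\partial_\lambda(e)|.
\]
By telescoping, a forward path from $o_q$ to $t_q$ has weight
\[
\sum_e\sum_\lambda\bigl(|\partial_\lambda(e)|-\sgn(s_q-s_\lambda)\,\partial_\lambda(e)\bigr),
\]
where $e$ ranges over its edges other than the first and last. Every summand is a nonnegative integer. Along a lane of $q$, the function $\chi_\lambda$ is nondecreasing if $s_q>s_\lambda$, nonincreasing if $s_q<s_\lambda$, and constant if $s_q=s_\lambda$. Hence such a lane has weight $0$.

Conversely, suppose the weight is $0$, and let $\lambda$ be the lane of the first edge. Since $s_\lambda=s_q$, we have $\partial_\lambda(e)=0$ throughout. Thus $\chi_\lambda$ stays $0$ and the path is $\lambda$. This proves (iv).
\end{proof}

\subsection{Planar Instances}

\begin{proof}[Proof of Proposition~\ref{prop:real} for planar instances]
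Take $G=\Gamma$, and let demand $q$ run from $o_q$ to $t_q$. Put
\[
\Lambda=(T+3)W,\qquad \zeta=(T+1)(\Lambda+W),\qquad d=8\zeta.
\]
Edge $e$ has \emph{basic} length $\Lambda+\omega(e)$. We add $3\zeta$ to every edge at a terminal and $6\zeta$ to every edge between two zones. The basic length of a forward path is at most $\zeta$.

A walk from $o_q$ to $t_q$ crosses between every two consecutive layers, so its added length is at least that of a forward path. If it is not a forward path, it has at least $T+3$ edges, and its basic length is at least $(T+3)(\Lambda-W)=(T+2)\Lambda$. A lane has basic length $(T+1)\Lambda$. By Lemma~\ref{lem:layer}(iv), the shortest walks are therefore exactly the lanes of $q$.

Since $\alpha=1$, an admissible round trip goes out on a lane of $q$ and returns on a lane of $q$. It makes $2m$ visits to zones. Cyclically consecutive visits are separated by added length $6\zeta$, including the visits on either side of a terminal.

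If $q$ is fully covered, one of its lanes has a station in every zone. On the symmetric round trip along that lane, consecutive station visits are at most $6\zeta+2\zeta=d$ apart. This proves (i).

By Lemma~\ref{lem:layer}(iii), at most $2|X\setminus L|$ demands have a node of $X\setminus L$ on one of their lanes. Consider any other served demand and its traversable round trip. A zone visit without a station would force the vehicle to drive at least $12\zeta>d$ without recharging. Hence the outbound lane contains a site of $X$ in each zone, and the group is covered. This proves (ii).
\end{proof}

\subsection{Highway Instances}

Each vertex and edge of $\Gamma$ becomes a side road. The travel range will prevent a driver from jumping downward in $\Gamma$, and the tolerance will prevent jumping upward.

\begin{proof}[Proof of Proposition~\ref{prop:real} for highway instances]
\emph{Stages.} Give each site a copy, called its \emph{twin}. The vertices, twins and edges of $\Gamma$ are the \emph{elements}. Put $J=2T+1$ and arrange the elements in stages $0,\dots,J+1$. Stage $2\tau$ contains $V_\tau$ and its twins, and stage $2\tau+1$ contains the edges between $V_\tau$ and $V_{\tau+1}$. For an edge, $\tail$ and $\head$ denote the heights of its earlier and later end. For a vertex or its twin, both denote the height of the vertex.

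Let $R$ be the number of elements. We claim that there is a bijection $\rho$ from the elements to $[R]$ such that, for $e$ in stage $j$ and $e'$ in stage $j+1$,
\begin{equation}\label{eq:order}
\rho(e)<\rho(e')\iff\head(e)\le\tail(e').
\end{equation}
By Lemma~\ref{lem:layer}(ii), each stage has a listing in which both tails and heads are nondecreasing. Merge the listings of stages $j$ and $j+1$, comparing heads in the former with tails in the latter and putting stage $j$ first in ties. The merged list satisfies~\eqref{eq:order} and preserves both listings. Suppose stages $0,\dots,j$ have been ordered, consistently with the listing of stage $j$. Insert the elements of stage $j+1$ in their listed order, each directly after its predecessor in the merged list, or at the front if it has none. Induction gives $\rho$.

\emph{Chains.} A \emph{chain} for $q$ is a sequence $o_q=e_0,e_1,\dots,e_{J+1}=t_q$ with $e_j$ in stage $j$ and $\rho(e_j)$ increasing. By~\eqref{eq:order}, its \emph{jumps} $\tail(e_{j+1})-\head(e_j)$ are nonnegative integers. Put $\Lambda'=(T+1)^2W+T$ and
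\[
c(e)=\begin{cases}
\Lambda'(\tail(e)-\head(e))+(T+1)\omega(e)&\text{for an edge},\\
0&\text{for a vertex},\\
-1&\text{for a twin}.
\end{cases}
\]
Let $\theta_q=\Lambda'(\hgt(o_q)-\hgt(t_q))-m$. If a chain has total jump $y$, total edge weight $\bar\omega$ and $z$ twins, then
\[
\sum_{j=1}^Jc(e_j)-\theta_q=\Lambda'y+(T+1)\bar\omega-z+m.
\]
Here $z\le T$ and $\bar\omega\ge-(T+1)W$, so the right side is positive when $y\ge1$. When $y=0$, the chain traces a forward path, and by Lemma~\ref{lem:layer}(iv) the right side is positive unless that path is a lane. Thus
\begin{equation}\label{eq:chain}
\sum_{j=1}^Jc(e_j)\le\theta_q\iff\text{the chain traces a lane of $q$ and has at least $m$ twins.}
\end{equation}

\emph{The network.} Let $c^*=\max_e|c(e)|$, $\theta^*=\max_q|\theta_q|$ and $K=2c^*+1$. Put
\[
U=\Bigl\lceil KR+(J+1)c^*+\theta^*+\frac{2\theta^*}{\alpha-1}\Bigr\rceil,\qquad H=2\lceil\alpha\rceil(J+1)U,
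\]
and define $D$ by
\[
U+2H+(J+1)D=\frac{2JH}{\alpha-1}.
\]
Since $J\ge\alpha$, we have $(J+1)D\ge2H/(\alpha-1)-U$, and hence $D\ge3U$. The range is $d=D+2H$.

For each element $e$ of stage $j$, attach a side road of length $H+c(e)$ at highway position $jD-K\rho(e)$, and identify $e$ with the end of this road. The positions are distinct, and the stages appear in order because $D>KR$. The destination of $q$ is $t_q$. Its origin is a new leaf joined to $o_q$ by an edge of length
\[
U+K\bigl(\rho(t_q)-\rho(o_q)\bigr)+\frac{2\theta_q}{\alpha-1},
\]
which lies strictly between $0$ and $2U\le d$. Adding the lengths from origin to destination gives
\begin{equation}\label{eq:budget}
(\alpha-1)\dist_q=2JH+2\theta_q.
\end{equation}
The twins are the candidates, and we identify them with $L$. All other elements and all origins have existing stations. Scaling by $J+1$ times the numerator of $\alpha-1$ makes all lengths polynomially bounded integers.

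Elements $e$ and $e'$ of stages $j$ and $j+1$ are at distance
\[
d+c(e)+c(e')-K\bigl(\rho(e')-\rho(e)\bigr),
\]
which is at most $d$ if and only if $\rho(e)<\rho(e')$. Elements whose stages differ by at least two are at distance at least $d+D-KR-2c^*>d$.

\emph{Served demands.} We show that $q$ is served if and only if $X$ covers it, which gives (i) and (ii). Suppose $X$ covers $q$. Take a lane of $q$ with at least $m$ sites whose twins are in $X$, and form its chain using these twins. Driving through the elements of the chain respects the range and has length $\dist_q+2\sum_{j=1}^J(H+c(e_j))$. By~\eqref{eq:chain} and~\eqref{eq:budget}, this is at most $\alpha\dist_q$. Both endpoints have stations, so the symmetric round trip is admissible and traversable.

Conversely, suppose $q$ is served. The shorter half of its round trip, reversed if necessary, is a walk from origin to destination that respects the range and has length at most $\alpha\dist_q$. List the elements with stations that it visits. An origin can be entered and left only through its adjacent element, so consecutive distinct entries of the list are at distance at most $d$. The list therefore steps from stage $j$ to stage $j+1$ for every $j=0,\dots,J$.

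Each visited element other than $o_q$ and $t_q$ adds at least twice the length of its side road to $\dist_q$. If there were $J+1$ such elements, they would add at least $2(J+1)(H-c^*)>2JH+2\theta_q$, contradicting~\eqref{eq:budget}. Hence the list contains exactly one element $e_j$ of each stage, and these elements form a chain. By~\eqref{eq:budget}, $\sum_{j=1}^Jc(e_j)\le\theta_q$. By~\eqref{eq:chain}, $X$ covers $q$.
\end{proof}

\section{Strength of Formulations of the FRLP}\label{sec:strength}

\subsection{The Tight Relaxation}

\begin{theorem}\label{thm:tight}
For all integers $m\ge2$ and $F\ge2^m$, there is an instance with $F$ demands and $F^{O(m)}$ nodes such that:
\begin{enumerate}
\item some $x$ with $\sum_jx_j\le m^2$ has $\vt_q(x)=1$ for every $q$;
\item every placement $X$ serves at most $F^{1/m}|X|$ demands.
\end{enumerate}
Hence the tight relaxation has integrality gap at least $F^{1-1/m}/m^2$ for both objectives, with $p=m^2$ in the maximization version.
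\end{theorem}

\begin{proof}
Let $s(a)=a_1+\dots+a_m$ and
\[
P=\{a\in\mathbb Z^{1+m}: a_0=0,\ a_1,\dots,a_{m-1}\in[F],\ s(a)\in[F]\}.
\]
Let $L$ consist of all lines that meet $P$ and are parallel to one of the axes $1,\dots,m$. There are $m$ classes and $F$ groups, each with $F^{m-1}$ points. Since $a_m$ takes at most $mF$ values, $|L|\le m^2F^{m-1}$. Apply Proposition~\ref{prop:real}.

(i) Put $x_j=F^{1-m}$ on $L$ and $x_j=0$ on the other candidates. Given $q$, choose a uniformly random point of its group and open the $m$ lines through it. This always serves $q$. A line contains at most one point of the group, so each line that meets the group is opened with probability $F^{1-m}$. Open each remaining line independently with the same probability.

(ii) Let $S=X\cap L$. From each covered group choose one point on $m$ lines of $S$, and call the resulting set $Y$. All $m$ axis-parallel lines through a point of $Y$ belong to $S$. The projection of $Y$ along each of these axes thus has at most $|S|$ elements. The Loomis--Whitney inequality~\cite{LW} bounds $|Y|^{m-1}$ by the product of the sizes of these projections, so $|Y|^{m-1}\le|S|^m$. As $|Y|\le F$, we get $\cov(S)=|Y|\le F^{1/m}|S|$. Now use Proposition~\ref{prop:real}(ii) and $F^{1/m}\ge2$.
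\end{proof}

Taking $m=2$ gives a gap of $n^{\Omega(1)}$, and taking $F=2^m$ gives $|Q|/(2\log_2^2|Q|)$. The aggregated and disaggregated formulations inherit these bounds. For minimizing stations, the second bound is optimal up to its polylogarithmic factor. Indeed, if $\vt_q(x)=1$, then some placement of size at most $\sum_jx_j$ serves $q$, and the union of $|Q|$ such placements serves all demands.

\subsection{Configurations from Constraint Systems}\label{sec:csp}

A \emph{constraint system} has $k\ge2$ variables with domain $[\nu]$ and a relation $E_{ij}\subseteq[\nu]^2$ for each pair $i<j$. It is \emph{satisfiable} if some $\sigma\in[\nu]^k$ has $(\sigma_i,\sigma_j)\in E_{ij}$ for all $i<j$.

Put $\varphi_i(u)=(1+3\nu i)u$. For $i\ne j$ and $u,u'\in[\nu]$, the number
\[
\varphi_i(u)+\varphi_j(u')=(u+u')+3\nu(iu+ju')
\]
determines both $u+u'$ and $iu+ju'$, and therefore determines $(u,u')$. Let
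\[
F=\lceil\nu^{1/k}\rceil,\qquad P=[4k^2\nu^2F]\times[F]^k,\qquad s(a)=\sum_{i=1}^kF^{i-1}a_i.
\]
There are $F^k$ groups, one for each value of $(a_1,\dots,a_k)$. For each $I\subseteq[k]$ with $|I|\in\{1,2\}$ and each \emph{label} $u\in[\nu]^I$, let $L$ contain all lines that meet $P$ and are parallel to
\[
\Bigl(\sum_{i\in I}\varphi_i(u_i),\ \mathbf 1_I\Bigr),
\]
where $\mathbf 1_I$ is the incidence vector of $I$. The classes correspond to the sets $I$, so $m=k(k+1)/2$. A line determines its label and meets at most $F$ groups. A line of class $\{i,j\}$ is \emph{forbidden} if its label is not in $E_{ij}$.

For $\sigma\in[\nu]^k$, let $S_\sigma$ be the set of lines of $L$ contained in the hyperplane $a_0=\sum_i\varphi_i(\sigma_i)a_i$. Put $p=2mF^{k-1}$.

\begin{lemma}\label{lem:yes}
The set $S_\sigma$ fully covers every group. Its lines of class $I$ have label $(\sigma_i)_{i\in I}$. There are $F^{k-1}$ of them if $|I|=1$, and $(2F-1)F^{k-2}$ if $|I|=2$. In particular, $|S_\sigma|$ is at most $p$ and does not depend on $\sigma$.
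\end{lemma}

\begin{proof}
Since $1\le\varphi_i(\sigma_i)\le4k\nu^2$, the hyperplane contains one point of every group. Through this point it contains exactly one line of each class $I$, namely the one with label $(\sigma_i)_{i\in I}$. The stated counts are the numbers of lines in direction $\mathbf 1_I$ that meet $[F]^k$.
\end{proof}

A \emph{joint} of a set of lines in $\mathbb R^3$ is a point on three of them with linearly independent directions.

\begin{fact}[Guth and Katz~\cite{GK}]\label{fact:joints}
There is a constant $C_0$ such that any $z$ lines in $\mathbb R^3$ have at most $C_0z^{3/2}$ joints.
\end{fact}

\begin{lemma}\label{lem:no}
There is an absolute constant $C_1\ge2$ with the following property. If the constraint system is unsatisfiable and $S\subseteq L$ contains no forbidden line, then $\cov(S)\le C_1kF^{2/3}|S|$.
\end{lemma}

\begin{proof}
In each covered group, fix a point on at least $m$ lines of $S$.

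First consider the fixed points that lie on two lines of $S$ from the same class. Two such lines have the same projection to coordinates $1,\dots,k$. If $z$ lines of $S$ share a projection, they account for at most $\min\{F,z^2\}\le z\sqrt F$ groups. In total, there are at most $\sqrt F\,|S|$ groups of this kind.

Every other fixed point lies on exactly one line of $S$ from each class. Let $u_i$ be the label of its line of class $\{i\}$. The system is unsatisfiable, so $(u_i,u_j)\notin E_{ij}$ for some $i<j$. The line of class $\{i,j\}$ is not forbidden, so its label differs from $(u_i,u_j)$. The lines of these three classes thus have directions
\[
(\varphi_i(u_i),\mathbf 1_{\{i\}}),\qquad(\varphi_j(u_j),\mathbf 1_{\{j\}}),\qquad(y,\mathbf 1_{\{i,j\}}),
\]
where $y\ne\varphi_i(u_i)+\varphi_j(u_j)$. These vectors are linearly independent. The point is therefore a joint in the three-dimensional \emph{slice} obtained by fixing all coordinates other than $0$, $i$ and $j$.

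A slice meets at most $F^2$ groups. If it contains $z$ lines of $S$, then by Fact~\ref{fact:joints} it accounts for at most
\[
\min\{F^2,C_0z^{3/2}\}\le(F^2)^{1/3}(C_0z^{3/2})^{2/3}=C_0^{2/3}F^{2/3}z
\]
groups. Each line lies in at most $k$ slices. Summing over slices completes the proof.
\end{proof}

We record the parameters used below. Put
\[
\gamma=\frac{F^{1/3}}{2C_1km},\qquad\text{so that}\qquad C_1kF^{2/3}=\frac{F^k}{\gamma p}.
\]
When $\nu$ exceeds a computable function of $k$, we have $|P|\le\nu^4$, $|L|\le\nu^7$ and $\gamma>2\nu^{1/(4k)}$. There is then a constant $c_0$, independent of $k$, such that Proposition~\ref{prop:real} builds its instance in time $\nu^{c_0}$, with
\begin{equation}\label{eq:param}
\nu\le n\le\nu^{c_0},\qquad\gamma>2n^{1/(4c_0k)}.
\end{equation}
The same holds if the forbidden lines are removed first, provided that no $E_{ij}$ is empty.

\subsection{Formulations of Polynomial Size}

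\begin{theorem}\label{thm:lp}
There is a constant $\kappa>0$ such that, for every sufficiently small $\delta>0$, there are arbitrarily large instances on which every formulation with gap at most $n^\delta$ has size at least $n^{\kappa/\delta}$. In particular, no cost-independent formulation of polynomial size has gap $n^{o(1)}$.
\end{theorem}

We need two published results. A \emph{conical $\Delta$-junta} is a nonnegative linear combination of conjunctions of at most $\Delta$ Boolean literals. For a system of parity equations, let $\viol(z)$ be the number of equations violated by $z$.

\begin{fact}[Grigoriev~\cite{Grigoriev}; Schoenebeck~\cite{Schoenebeck}]\label{fact:xor}
For every $\Delta\ge3$, there is an unsatisfiable system of $O(\Delta)$ parity equations in $h=O(\Delta)$ variables, with three variables per equation, and a linear functional $\widetilde E$ on the real functions on $\{0,1\}^h$ with the following properties: $\widetilde E[1]=1$, $\widetilde E[\viol]=0$, and $\widetilde E$ is nonnegative on conical $\Delta$-juntas.
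\end{fact}

For $u,w\in(\{0,1\}^b)^h$, let $\mathrm{IP}(u,w)\in\{0,1\}^h$ have coordinates $\langle u_i,w_i\rangle\bmod2$. A \emph{rectangle} $\mathcal R$ is a product of a set of $u$'s and a set of $w$'s. Let $\mathrm{acc}_{\mathcal R}(z)$ be the fraction of the pairs with $\mathrm{IP}(u,w)=z$ that lie in $\mathcal R$.

\begin{fact}[G\"o\"os, Lovett, Meka, Watson and Zuckerman~\cite{GLMWZ}]\label{fact:junta}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $b\ge100\log_2h$, with $\eta=2^{-c_1b}$. For every $\Delta$ and every rectangle $\mathcal R$, there is a conical $\Delta$-junta $f$ with $\mathrm{acc}_{\mathcal R}(z)\in(1\pm\eta)(f(z)\pm\eta^\Delta)$ for all $z$.
\end{fact}

For $\eta\le1/2$, this gives
\begin{equation}\label{eq:junta}
|f(z)-\mathrm{acc}_{\mathcal R}(z)|\le2\eta\,\mathrm{acc}_{\mathcal R}(z)+\eta^\Delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
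\emph{The instance.} Fix a large $\Delta$ and the parity system of Fact~\ref{fact:xor}. We will let $b$ tend to infinity. For each $w$, define a constraint system on the domain $(\{0,1\}^b)^3$, so that $\nu=2^{3b}$. It has one variable for each Boolean variable $i$, whose first component represents a string $u_i$. It also has one variable for each equation, representing the strings of the three members of that equation.

The relation between an equation and each of its members requires them to agree on the member's string. The relation with the first member also requires the three bits $\langle u_i,w_i\rangle\bmod2$, computed from the equation's triple, to satisfy the equation. All other pairs are unconstrained. Adding dummy variables if necessary, we have $\Delta\le k=O(\Delta)$.

Each of these constraint systems is unsatisfiable. Every $u$ defines an assignment $\sigma(u)$, independent of $w$, that meets all agreement requirements. It violates exactly $\viol(\mathrm{IP}(u,w))$ relations.

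Apply Proposition~\ref{prop:real} to the configuration of Section~\ref{sec:csp} with \emph{all} its lines. The resulting instance does not depend on $w$. Let $c^w$ give cost $F$ to each line that is forbidden for $w$, and cost $1$ to every other candidate.

\emph{A nonnegative factorization.} A forbidden line meets at most $F$ groups. By Proposition~\ref{prop:real}(ii) and Lemma~\ref{lem:no}, a placement $X$ therefore serves at most $C_1kF^{2/3}c^w(X)$ demands. Serving all $F^k$ demands costs at least $\gamma p$. On the other hand, by Lemma~\ref{lem:yes}, the placement $S_{\sigma(u)}$ serves all demands and costs
\[
p_0+p_1\viol(\mathrm{IP}(u,w)),\qquad p_0=|S_{\sigma(u)}|\le p,\quad p_1=(F-1)(2F-1)F^{k-2}.
\]

Consider a formulation of size $r$ with gap at most $\gamma/2$. Its LP minimum for $c^w$ is at least $2p$, so $c^w\cdot x\ge p_0+p$ is valid for it. As in~\cite{Yannakakis}, Farkas' lemma expresses the slack of this inequality as a nonnegative combination of the constant $1$ and the $r$ slacks of the formulation. Evaluate this identity at a fixed feasible point projecting to $S_{\sigma(u)}$, and divide by $p_1$. It follows that
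\[
M(u,w)=\viol(\mathrm{IP}(u,w))-\varepsilon,\qquad\varepsilon=p/p_1\ge1/F,
\]
is a sum of $r+1$ nonnegative matrices of rank at most one.

\emph{The size bound.} Each summand has entries at most $k$, so it equals $k\,a(u)a'(w)$ for functions $a,a'$ with values in $[0,1]$. Thresholding $a$ and $a'$ at independent uniform levels writes $a(u)a'(w)$ as a convex combination of indicators of rectangles. Average over the pairs with $\mathrm{IP}(u,w)=z$, and apply~\eqref{eq:junta} to each rectangle. We obtain a conical $\Delta$-junta $f$ with
\[
|f(z)-(\viol(z)-\varepsilon)|\le2k\eta+(r+1)k\eta^\Delta\qquad\text{for all }z.
\]
Let $C_2$ be the norm of $\widetilde E$ with respect to the maximum norm. It does not depend on $b$. Since $\widetilde E[f]\ge0$ and $\widetilde E[\viol-\varepsilon]=-\varepsilon$, we get
\[
\varepsilon\le C_2k\bigl(2\eta+(r+1)\eta^\Delta\bigr).
\]
For $\Delta\ge6/c_1$, we have $F\le2\cdot2^{3b/k}\le2\eta^{-1/2}$, so $\varepsilon\ge\sqrt\eta/2$. For large $b$, this exceeds $3C_2k\eta$. Consequently, by~\eqref{eq:param},
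\[
r+1\ge\eta^{1-\Delta}=\nu^{c_1(\Delta-1)/3}\ge n^{c_1(\Delta-1)/(3c_0)}.
\]
Given a small $\delta$, choose $\Delta=\Theta(1/\delta)$ so that $k\le1/(4c_0\delta)$. Then $n^\delta<\gamma/2$ by~\eqref{eq:param}, and the theorem follows.
\end{proof}

\section{Approximability of the FRLP}\label{sec:approx}

Theorem~\ref{thm:lp} does not cover methods that generate cuts or columns after seeing the objective. The next theorem covers every such method that runs in polynomial time. A \emph{$g$-approximation} is an algorithm that returns a feasible solution, or merely a valid bound, within a factor $g$ of the optimum. As usual in parameterized inapproximability, we take $n^{o(1)}$ to mean $n^{1/h(n)}$ for a computable, nondecreasing and unbounded function $h$.

\begin{theorem}\label{thm:hard}
The following holds both for minimizing the number of stations and for maximizing the served demand.
\begin{enumerate}
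\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no polynomial-time $n^{o(1)}$-approximation.
\item Under the Exponential Time Hypothesis, there is a constant $\kappa>0$ such that, for every sufficiently small $\delta>0$, no $n^\delta$-approximation runs in time $O(n^{\kappa/\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a constraint system. We may assume that no $E_{ij}$ is empty. Remove the forbidden lines from its configuration and apply Proposition~\ref{prop:real}. Every point still lies on a line of each class, so opening all candidates serves all demands.

If $\sigma$ satisfies the system, then $S_\sigma$ has no forbidden line. By Lemma~\ref{lem:yes}, at most $p$ stations serve all demands. If the system is unsatisfiable, Proposition~\ref{prop:real}(ii) and Lemma~\ref{lem:no} show that every placement $X$ serves at most
\begin{equation}\label{eq:sound}
\frac{|X|}{\gamma p}\,|Q|
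\end{equation}
demands. Serving all demands then takes at least $\gamma p$ stations, and $p$ stations serve at most $|Q|/\gamma$ demands. By~\eqref{eq:param}, an $n^{1/(4c_0k)}$-approximation for either objective thus decides satisfiability once $\nu$ is large enough.

(i) Satisfiability parameterized by $k$ is the Multicolored Clique problem, which is $\mathrm{W}[1]$-hard~\cite{Cygan}. Suppose there is a polynomial-time $n^{1/h(n)}$-approximation. If $\nu$ is large enough for~\eqref{eq:param} and $h(\nu)\ge4c_0k$, it decides satisfiability in time $\nu^{O(1)}$. Otherwise, $\nu$ is bounded by a computable function of $k$, and we enumerate all assignments. This is a fixed-parameter algorithm.

(ii) The hypothesis gives a constant $c_2>0$ such that $3$-coloring of graphs with $z$ vertices cannot be solved in time $O(3^{c_2z})$~\cite{IPZ}. For small $\delta$, put $k=\lfloor1/(4c_0\delta)\rfloor\ge1/(8c_0\delta)$. Split the vertices into $k$ blocks and use the coloring of each block as a variable. This gives an equivalent constraint system with $\nu=3^{\lceil z/k\rceil}$. The assumed approximation would decide it in time
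\[
O\bigl(\nu^{c_0(1+\kappa/\delta)}\bigr)=O\bigl(3^{8c_0^2(\delta+\kappa)z}\bigr).
\]
This is a contradiction when $\delta,\kappa<c_2/(16c_0^2)$.
\end{proof}

The hardness does not rely on a tight station budget. By~\eqref{eq:sound}, in the unsatisfiable case even $\sqrt\gamma\,p$ stations serve at most a $1/\sqrt\gamma$ fraction of the demands.

The layered graph also gives a result without range constraints. In \emph{length-bounded Steiner forest}, we are given a graph with edge costs and lengths, terminal pairs and a length bound. We seek a cheapest subgraph that joins every pair by a path within the bound.

\begin{corollary}\label{cor:steiner}
Both assertions of Theorem~\ref{thm:hard}, under their respective hypotheses, hold for length-bounded Steiner forest in undirected planar graphs with unit lengths and costs in $\{0,1\}$.
\end{corollary}

\begin{proof}
Take the graph $\Gamma$ used in the preceding proof and multiply its weights by $T+1$. Split each vertex of $V_1,\dots,V_T$ into an incoming and an outgoing copy, joined by an edge of weight $0$. At each site, add a parallel edge of weight $-1$ and cost $1$. All other edges have cost $0$. The graph remains planar.

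Let $\Lambda''=(2T+3)(T+1)W$. The length of an edge is $\Lambda''$ plus its weight, and the bound for the pairs $(o_q,t_q)$ is $(2T+1)\Lambda''-m$. A forward path has $2T+1$ edges. Any other path from $o_q$ to $t_q$ has at least $2T+3$ edges, so its length is at least $(2T+2)\Lambda''$. By Lemma~\ref{lem:layer}(iv), a forward path meets the bound exactly when it follows a lane of $q$ and uses at least $m$ edges of cost $1$.

The optimum is therefore the least number of lines covering all groups. It is at most $p$ in the satisfiable case and at least $\gamma p$ otherwise. Subdivide each edge into edges of unit length and put its cost on one piece. The size remains polynomial in $\nu$, and the proof of Theorem~\ref{thm:hard} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We examined how close relaxations of the original and cyclic FRLP can come to the integer optimum. The tightest demand-by-demand relaxation can lose a factor almost linear in the number of demands, on a single highway with side roads or on a planar network with shortest-path routing. On the same classes, no cost-independent formulation of polynomial size has gap $n^{o(1)}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time method achieves such a ratio either. The small branch-and-bound trees reported in~\cite{SCA} therefore cannot be explained by a worst-case guarantee based on planarity alone.

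The results have limits. Our lengths are polynomially bounded but finely tuned, and we claim nothing for algorithms that may exceed the range or the tolerance by a constant factor. The highway construction uses existing stations and unavailable junctions, while the planar construction uses $\alpha=1$. We also do not exclude an $n^\delta$-approximation in time $n^{O(1/\delta)}$. Deciding whether one exists, and whether $\mathrm{P}\ne\mathrm{NP}$ suffices for the hardness, are natural next steps.

\end{document}
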